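# A Short Proof of Incentive Compatibility for Two Stochastic Resource Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable generator knows the distribution of its future output, and an aggregator who buys that output does not. Tang and Jain proposed two auctions for this setting and proved that truthful bidding is a dominant strategy for risk-neutral generators. Their stochastic VCG mechanism allows any integrable objective function. Their stochastic shortfall penalty mechanism allows any non-negative, non-decreasing one, wherever its penalty price is defined. We prove both statements from one identity: the expected payoff of a player, whether he wins or loses, is a non-decreasing function of the quantity that the auction maximizes when he is truthful. The same identity covers multiple winners and the bundled VCG mechanism. We also show by example that their bundled shortfall penalty mechanism is not incentive compatible, and give a modified version that is.

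**Keywords:** Mechanism design, stochastic resource auction, incentive compatibility, shortfall penalty.

## I. Introduction

Wind and solar power are often sold a day before they are produced. An aggregator must therefore choose among generators on the basis of their own forecasts, and a generator may be tempted to exaggerate. The output is eventually observed, however, so payments can depend on it.

Tang and Jain [1] designed two auctions that use this fact. In the *stochastic VCG* (SVCG) mechanism, the winner pays a fee and is then paid for what he delivers. In the *stochastic shortfall penalty* (SSP) mechanism, he is paid for full capacity and is then fined for what he fails to deliver. Their main theorem [1, Theorem 3] says that both are incentive compatible, each for a suitable class of objective functions. The purpose of this paper is to give a simpler proof of that theorem.

*Literature Survey:* The proof in [1] follows the familiar analysis of Vickrey's second-price auction [2]. It asks whether the truthful bid wins, and then whether a deviation changes the result. Along the way it computes four expected payoffs and determines their signs. Tang and Jain returned to the subject in [3]; our comparisons and our counterexample concern the text of [1] only.

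The other classical route to truthfulness, due to Clarke [4] and Groves [5], aligns each player's payoff with the objective of the auction. Porter, Ronen, Shoham and Tennenholtz [6] applied it to agents with private probabilities of failure, and theirs is the closest earlier argument. For binary outputs, SVCG is essentially their single-task mechanism with zero costs, and bundled SVCG has the payment rule of their multiple-task mechanism. They also remark that payments can be rescaled when costs are verifiable.

Giving the winner a contingent contract on which the runner-up would break even is the idea of the second-price security-bid auction; see DeMarzo, Kremer and Skrzypacz [7]. Ma, Meir, Parkes and Zou [8] use second-price penalties in a similar way. Singhal, Mitridati and Romao [9] give a recent two-stage VCG design for electricity markets.

We take the alignment idea from [4]–[6], and our treatment of SVCG is the argument of [6] for general distributions. Our contribution is to observe that the same argument covers SSP, which [1] presents as a non-VCG mechanism. Three properties of the winner's contract suffice: it is affine, it is non-decreasing, and it vanishes at the best competing score. No deviations need to be classified and no payoffs need to be rearranged. The proof does not invoke any of the cited results.

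Section II gives the model and Section III the main theorem. Section IV treats the extensions. The proofs are in the Appendix.

## II. Stochastic Resource Auctions: Problem Statement

There are $N\ge2$ players with independent outputs $X_i\in[0,1]$. The distribution $F_i$ of $X_i$ is determined by a private type $\theta_i\in\Theta$. Player $i$ bids a type $\hat\theta_i\in\Theta$, whose distribution is $\hat F_i$.

A winner $i$ receives $p_i$ before the outputs are realized and pays $q_i$ afterwards, so his payoff is $U_i=p_i-q_i$. A loser has payoff zero. Ties may be broken by any rule. If the rule is random, its randomness is independent of the outputs, and we condition on it throughout.

**Definition 1.** A mechanism is *incentive compatible* if, for every player $i$, every true type $\theta_i$ and all bids of the others, the bid $\hat\theta_i=\theta_i$ maximizes $\mathbb E[U_i]$.

The auctioneer has an *objective function* $h:[0,1]\to\mathbb R$. Let $\mathcal H$ be the set of functions that are integrable under every type. Let $\mathcal H_p\subset\mathcal H$ consist of those that are non-negative and non-decreasing. The *score* of player $j$'s bid is
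$$b_j:=\int h(x)\,\mathrm d\hat F_j(x).$$

## III. Incentive Compatibility of the Two Mechanisms

Both mechanisms choose a winner $i'$ and record the best competing score $m$:
$$i'\in\arg\max_j b_j,\qquad m=\max_{j\ne i'}b_j. \tag{1}$$

### A. The SVCG Mechanism

For $h\in\mathcal H$, the payments are
$$p_{i'}=-m,\qquad q_{i'}=-h(X_{i'}). \tag{2}$$

### B. The SSP Mechanism

For $h\in\mathcal H_p$, write $H=h(1)$, so that $0\le m\le H$. The payments are
$$p_{i'}=H,\qquad q_{i'}=\lambda\,[H-h(X_{i'})],\qquad \lambda=\frac{H}{H-m}. \tag{3}$$

The penalty price $\lambda$ is undefined when $m=H$, a case that [1] does not discuss. In that case we use the payments (2). This completes the mechanism without changing any payment that [1] defines.

### C. The Main Theorem

**Theorem 1** (Tang and Jain [1, Theorem 3]).

*(i) The SVCG mechanism is incentive compatible for every $h\in\mathcal H$.*

*(ii) The SSP mechanism, completed as above, is incentive compatible for every $h\in\mathcal H_p$.*

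The proof is the first item of the Appendix. The case $h(x)=x$ gives Theorems 1 and 2 of [1].

**Remarks.** 1. The idea is that a loser's payoff of zero is also what his contract would be worth on the winner's reported output. In effect, then, every player holds a stake in whoever is selected. He wants the auction to select well, and it does so when he tells the truth.

2. The proof of (ii) uses neither the monotonicity of $h$ nor the bound $\lambda\ge1$. It applies to every $h\in\mathcal H$ with $h\le h(1)$ and $h(1)\ge0$.

## IV. Generalizations

### A. Multiple Winners

Let $1\le M<N$. In the $M$-SVCG and $M$-SSP mechanisms, the $M$ highest scores win. Each winner is paid as in Section III, with $m$ equal to the $(M+1)$-th highest score. The following result is stated in [1] with its proof omitted.

**Theorem 2** ([1, Theorem 4]). *The $M$-SVCG mechanism is incentive compatible for every $h\in\mathcal H$. The $M$-SSP mechanism, with the payments (2) when $m=H$, is incentive compatible for every $h\in\mathcal H_p$.*

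### B. Bundled Auctions

Now there are $L$ links, each with its own set of at least two players. A *bundle* $a=(a_1,\dots,a_L)$ consists of one player from each link. Let $\mathcal H^L$ be the set of functions $h:[0,1]^L\to\mathbb R$ that are integrable under every product of $L$ type distributions. Let $\mathcal H^L_p$ consist of those that are also non-negative and non-decreasing in each argument.

The score of a bundle is
$$A(a):=\int h(x_1,\dots,x_L)\,\mathrm d\hat F_{a_1}(x_1)\cdots\mathrm d\hat F_{a_L}(x_L).$$
Write $A^l(a;x)$ for the same integral with $x_l$ held at $x$ instead of being integrated. It does not involve the bid of $a_l$. In [1], $A^l(a;1)$ is denoted by $A^{-l}(a)$.

The auction selects $a'\in\arg\max_a A(a)$. For the winner $i$ on link $l$, let $m$ be the highest score of a bundle that omits $i$. The bundled SVCG (BSVCG) mechanism sets
$$p_i=-m,\qquad q_i=-A^l(a';X_i). \tag{4}$$
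The bundled SSP (BSSP) mechanism of [1] sets
$$p_i=A^l(a';1),\qquad q_i=\lambda\,[A^l(a';1)-A^l(a';X_i)],\qquad \lambda=\frac{A^l(a';1)}{A^l(a';1)-m}. \tag{5}$$

Theorem 5 of [1] asserts that both are incentive compatible. The assertion about (5) is false.

**Proposition 1.** *For $L=2$ and $h(x_1,x_2)=\min\{x_1,x_2\}$, there is an instance of the BSSP mechanism in which a player strictly gains by misreporting. Under both bids the winning bundle is unique and all penalty prices are defined.*

The argument in [1] assumes that a winner who changes his bid either loses or leaves the outcome unchanged. But he may also win with different partners, and in (5) this changes his penalty price.

To remove that dependence, put $H=h(1,\dots,1)$ and define the *modified BSSP mechanism* by
$$p_i=\lambda\,[A^l(a';1)-m],\qquad q_i=\lambda\,[A^l(a';1)-A^l(a';X_i)],\qquad \lambda=\frac{H}{H-m}, \tag{6}$$
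with the payments (4) when $m=H$. For $h\in\mathcal H^L_p$, the rule (6) still consists of a non-negative advance and a non-negative penalty that vanishes at full output. For $L=1$ it is exactly (3).

**Theorem 3.** *(i) ([1, Theorem 5(i)]) The BSVCG mechanism is incentive compatible for every $h\in\mathcal H^L$.*

*(ii) The modified BSSP mechanism is incentive compatible for every $h\in\mathcal H^L_p$.*

## V. Conclusion

The SVCG and SSP mechanisms are truthful for the same reason. In each, the competing bids fix a non-decreasing function, and a player's expected payoff is that function of the value of the selection. This remains true with multiple winners and for the BSVCG mechanism. In the original BSSP mechanism a player can influence the function itself, and truthfulness can fail. A penalty price that depends only on the competing bids restores it.

## Appendix

### Proof of Theorem 1

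Fix player $i$ and the other bids. Let $s_1,\dots,s_N$ be the scores when $i$ is truthful, so that $s_i=\mathbb E[h(X_i)]$, and let $m=\max_{j\ne i}s_j$. Any winning bid pays him $\varphi(h(X_i))$, where
$$\varphi(t)=t-m\quad\text{under (2)},\qquad \varphi(t)=H-H\,\frac{H-t}{H-m}\quad\text{under (3)}. \tag{7}$$
The function $\varphi$ does not depend on his bid. It is affine and non-decreasing, and $\varphi(m)=0$. Hence, whatever he bids, the resulting winner $i'$ satisfies
$$\mathbb E[U_i]=\varphi(s_{i'}). \tag{8}$$
Indeed, for $i'=i$ this is linearity of expectation, and otherwise $s_{i'}=m$ and both sides vanish. The truthful bid makes the auction maximize $s_{i'}$, and therefore $\mathbb E[U_i]$. ∎

### Proof of Theorem 2

Fix $i$ and the other bids, and define $s_j$ as above. Among the other players' scores, let $m$ be the $M$-th highest and $r$ the sum of the $M-1$ highest. Define $\varphi$ by (7). Whatever $i$ bids, the set $W$ of winners satisfies
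$$\mathbb E[U_i]=\varphi\Big(\sum_{j\in W}s_j-r\Big).$$
Indeed, if $i\in W$, the highest losing score is $m$, his payoff is $\varphi(h(X_i))$, and the argument of $\varphi$ above is $s_i$. If $i\notin W$, that argument is $m$ and both sides vanish. The truthful bid makes $W$ maximize the sum over all sets of size $M$. ∎

### Proof of Proposition 1

Let a type $(c,\pi)\in[0,1]^2$ produce $c$ with probability $\pi$ and $0$ otherwise. Link 1 has players $P$ and $Q$, with sure outputs $0.5$ and $0.3$. Link 2 has player $R$, who produces $1$ with probability $0.9$, and player $T$, with sure output $0.4$. Suppose that $Q$, $R$ and $T$ are truthful. The bundle scores are as follows.

| Bid of $P$ | $(P,R)$ | $(P,T)$ | $(Q,R)$ | $(Q,T)$ |
|---|---|---|---|---|
| sure output $0.5$ (true) | **0.45** | 0.40 | 0.27 | 0.30 |
| sure output $0.4$ (false) | 0.36 | **0.40** | 0.27 | 0.30 |

In both rows $P$ wins, with $m=0.3$.

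With the true bid his partner is $R$. Then (5) gives $\lambda=0.9/0.6=1.5$, and
$$U_P=0.9-1.5\,(0.9-0.45)=0.225.$$
With the false bid his partner is $T$. Then $\lambda=0.4/0.1=4$, and
$$U_P=0.4-4\,(0.4-0.4)=0.4>0.225.$$
The partners' penalty prices are also defined: they are $0.5/(0.5-0.4)$ for $R$ and $0.4/(0.4-0.36)$ for $T$. ∎

### Proof of Theorem 3

Fix player $i$ on link $l$ and the other bids. Let $S(a)$ be the score of bundle $a$ when $i$ is truthful, and let $m$ be the highest score of a bundle that omits $i$. Neither depends on his actual bid.

If $i$ belongs to the selected bundle $a'$, his payoff is $\varphi(A^l(a';X_i))$. Here $\varphi(t)=t-m$ under (4), and $\varphi(t)=H(t-m)/(H-m)$ under (6). Again $\varphi$ is affine, non-decreasing, zero at $m$, and independent of his bid. Whatever he bids,
$$\mathbb E[U_i]=\varphi(S(a')).$$
Indeed, if $i$ belongs to $a'$, Fubini's theorem gives $\mathbb E[A^l(a';X_i)]=S(a')$. It applies because $h$ is integrable under the product of $F_i$ and the partners' reported distributions. Otherwise $S(a')=m$ and both sides vanish. The truthful bid makes $a'$ maximize $S$, and therefore $\mathbb E[U_i]$. ∎
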